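# A Sharp Conditioning Threshold for GAN Inversion and Reverse Engineering of Deceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse engineering of deceptions (RED) separates an attacked input into a clean signal and a structured attack. Thaker, Giampouras and Vidal model the signal with a deep generator and prove linear convergence under an error bound, which they test numerically on some non-random networks. We ask when the conditioning of the layers alone forces such a bound, and we find the exact threshold. A scalar recursion turns the activation slopes and the condition numbers of the weights into a number $\gamma$. If the coherence $\chi$ between the generator and the attack dictionary satisfies $\chi^2<\gamma$, gradient descent converges linearly from every initialization, even for nonsmooth activations. If $\chi^2>\gamma$ is allowed, spurious local minima can occur. We also find the sharp threshold for the regularized problem with an overcomplete dictionary. For plain inversion, the critical value of the total distortion is $3+2\sqrt2$. Below it, every generator of any depth and width has a benign landscape. Above it, there can be exponentially many local minima, and verifying the error bound is coNP-hard.

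## 1 Introduction

A defense against adversarial attacks tries to recover the label of a corrupted input. RED asks for more: from $x'=x+\delta$, recover both the signal $x$ and the attack $\delta$. The first provable approach placed both in unions of subspaces [1]. Thaker, Giampouras and Vidal [2] replaced the signal model with a generator $G$, which leads to

$$\min_{z,c}\ \mathcal L_\lambda(z,c)=f(z,c)+\lambda\|c\|_{1,2},\qquad f(z,c)=\tfrac12\|x'-G(z)-Dc\|^2. \tag{1}$$

Here $D$ is an attack dictionary, and $\|c\|_{1,2}$ sums the Euclidean norms of the blocks of $c$.

To avoid assuming random weights, [2] assumes an *error bound*: the gradient norm is at least a constant times the distance to the solution. Their evidence includes one-layer leaky ReLU networks built from orthogonal, Hadamard and Vandermonde matrices. They suggest that orthogonality matters, and they leave open the verification of the bound for classes of networks.

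**Challenges.** The quantities that are easiest to measure or constrain in a network are the singular values of its weights and the slopes of its activations. They make $G$ bi-Lipschitz. However, a bi-Lipschitz image can bend back toward itself, and this creates local minima.

> *How well conditioned must the layers be to force the error bound, whatever the weights are? Is orthogonality enough?*

In RED there is a further difficulty, since the attack variables can absorb part of the signal error.

> *How much overlap between the generator and the attack dictionary can such a guarantee tolerate?*

**Contributions.**

- *Sharp thresholds for RED.* We give conditions for global linear convergence to the true signal and attack, both without regularization (Theorem 1) and with it (Theorem 2). Neither threshold can be moved.
- *A dichotomy for GAN inversion.* Apart from a boundary case, a set of layerwise bounds either forces the error bound, or permits $2^d$ local minima and makes the error bound coNP-hard to verify (Theorem 3). The critical total distortion is $3+2\sqrt2$ (Corollary 4).
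- *The exact role of orthogonality.* For $L$ orthonormal layers with leaky ReLU slope $\alpha$, the transition occurs at $(1+\alpha^{\lfloor L/2\rfloor})(1+\alpha^{\lceil L/2\rceil})=2$ (Corollary 5). With the common slope $0.2$, two such layers can already have a spurious minimum.

## 2 Related Work

**Random generators.** Hand and Voroninski [3] and Huang et al. [4] analyze inversion under a condition that makes each layer behave like an expansive Gaussian one. Daskalakis et al. [5] reduce the required expansion to a constant factor. We assume nothing about the distribution of the weights.

**Deterministic generators.** Injective networks can be inverted one layer at a time, and [6, 7] give guarantees for this approach under small noise. These results do not describe the landscape of (1) or remove an attack of arbitrary size. Latorre et al. [8] analyze ADMM for near-isometric generators under a smoothness assumption. Wang et al. [9] prove a Polyak–Łojasiewicz (PL) inequality for bi-Lipschitz networks with equal input and output dimensions, where the range is the whole space. For one layer, the absence of spurious critical points follows from a standard monotonicity argument; see [10].

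**Tools.** We establish the restricted secant inequality of [11] by comparing tangents with chords. This comparison is the idea behind the tangential cone condition [12] and Chavent's geometric theory of least squares [13]. The generalized Wielandt inequality [14] bounds the change of an angle when *one* matrix acts on two vectors. Our Lemma 6 is a sharp counterpart for *two commuting* matrices. Its proof uses a quadratic multiplier, in the spirit of [15]. The geometric schedule in Algorithm 2 follows Goffin [16].

## 3 Problem Formulation

Fix $\alpha_1,\dots,\alpha_L\in(0,1]$ and $\kappa_2,\dots,\kappa_L\ge1$. Let $\mathcal G$ be the class of generators

$$G(z)=\sigma_L\big(W_L\cdots\sigma_1(W_1z+b_1)\cdots+b_L\big),\qquad z\in\mathbb R^d,$$

with arbitrary latent dimension, widths and biases, such that:

- every $W_\ell$ has full column rank, and for $\ell\ge2$ its condition number is at most $\kappa_\ell$;
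- $\sigma_\ell$ acts on each coordinate by a scalar function with difference quotients in $[\alpha_\ell,1]$, and this function may depend on the coordinate.

The *total distortion* of the class is $K=\prod_{\ell\ge2}\kappa_\ell\big/\prod_\ell\alpha_\ell$. For a given $G$, put $m=\prod_\ell\alpha_\ell\, s_{\min}(W_\ell)$ and $M=\prod_\ell\|W_\ell\|$, where $s_{\min}$ is the least singular value.

Our results depend on $\mathcal G$ through one number. Let

$$T_\alpha(t)=\max\Big\{\frac t\alpha,\ \frac{t+\beta}{1+\beta t}\Big\},\qquad \beta=\frac{1-\alpha}{1+\alpha}.$$

Define the *bending index* $\tau$ and the associated constant $\gamma$ by

$$\tau_1=T_{\alpha_1}(0),\qquad \tau_\ell=T_{\alpha_\ell}(\kappa_\ell\tau_{\ell-1}),\qquad \tau=\tau_L,\qquad \gamma=\frac{1-\tau^2}{1+\tau^2}. \tag{2}$$

Since $G$ need not be smooth, we use its Clarke Jacobian $\partial G(z)$, the convex hull of the limits of derivatives at points tending to $z$. With $r=x'-G(z)-Dc$, the symbol $\nabla f$ means $-(J^Tr,D^Tr)$ for an arbitrary $J\in\partial G(z)$. A local minimum is *spurious* if it is not global.

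> **Algorithm 1 (the iteration of [2] with $\lambda=0$).** Write $w=(z,c)$ and repeat $w^{k+1}=w^k-\eta\nabla f(w^k)$.

> **Algorithm 2 (alternation with decreasing regularization).** At step $k$, choose $c^k\in\arg\min_c\mathcal L_{\lambda_k}(z^k,c)$ and set $z^{k+1}=z^k-\eta\nabla_zf(z^k,c^k)$.

## 4 Main Results: Sharp Guarantees for RED

All proofs are in the Appendix.

### 4.1 RED without Regularization

Let $D$ have full column rank, put $s=s_{\min}(D)$, and let $Q$ be the orthogonal projection onto its range. Suppose that $x'=G(z^*)+Dc^*$. The *coherence* of the generator and the dictionary is

$$\chi=\sup_{z\ne z'}\frac{\|Q(G(z)-G(z'))\|}{\|G(z)-G(z')\|}.$$

Any $\chi<1$ makes $w^*=(z^*,c^*)$ the unique global minimizer. A benign landscape requires more.

**Theorem 1.**

*(a) Let $G\in\mathcal G$ and $\chi^2<\gamma$. For all $w$ and $w^*$,*

$$\langle\nabla f(w),w-w^*\rangle\ge\mu\|w-w^*\|^2,\qquad \mu=\frac{(\gamma-\chi^2)\,m^2s^2}{s^2+2M^2}. \tag{3}$$

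*With $\Lambda=M^2+\|D\|^2$ and any $0<\eta<2\mu/\Lambda^2$, Algorithm 1 converges linearly from every initialization:*

$$\|w^{k+1}-w^*\|^2\le(1-2\eta\mu+\eta^2\Lambda^2)\,\|w^k-w^*\|^2.$$

*(b) Let $\tau>0$, and let $\chi_0\ge0$ satisfy $\chi_0^2>\gamma$. There are $G\in\mathcal G$, a one-atom dictionary with $\chi\le\chi_0$ and $\chi<1$, and a target $w^*$ for which $f$ has a spurious local minimum.*

By Cauchy–Schwarz, (3) gives the error bound $\|\nabla f(w)\|\ge\mu\|w-w^*\|$. This is Assumption 2 of [2], now valid on the whole space. Theorem 3 of [2] also requires smooth activations, a bound on negative curvature, and a lower bound on the step size. None of these is needed here. The case $\tau=0$, excluded in (b), consists of affine generators.

### 4.2 Regularized RED

Now let $D$ span the output space, as in the overcomplete setting of [2], and let $x'=G(z^*)+\delta$. Define

$$\|v\|_D=\min\{\|c\|_{1,2}:Dc=v\},\qquad R=\max_{\|v\|=1}\|v\|_D.$$

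The instance has *margin* $\theta>0$ if

$$\|\delta+u\|_D\ge\|\delta\|_D+\theta R\|u\|\quad\text{for every }u=G(z^*)-G(z). \tag{4}$$

In words, explaining $x'$ with a wrong signal requires a proportionally more expensive attack. The triangle inequality gives $\theta\le1$. We call $(z,c)$ *stationary* if $c$ minimizes $\mathcal L_\lambda(z,\cdot)$ and $J^Tr=0$ for some $J\in\partial G(z)$.

**Theorem 2.** *Let $\tau<1$ and $\theta_*=2\tau/(1+\tau^2)$.*

*(a) Suppose $G\in\mathcal G$ and (4) holds with $\theta>\theta_*$. For every $\lambda>0$, every stationary point satisfies*

$$\|G(z)-G(z^*)\|\le\frac{\lambda R}{4(\theta-\theta_*)}.$$

*(b) Under the same assumptions, fix $\varepsilon\in(0,\theta-\theta_*)$ and $B>0$ with $B\ge\|z^0-z^*\|$. Put*

$$p=(\theta-\varepsilon)\cos\big(\arccos\gamma+\arccos(\theta-\varepsilon)\big)>0,\qquad q=\Big(1-\frac{3p^2m^2}{16M^2}\Big)^{1/2}.$$

*Algorithm 2 with $\eta=p/(8\varepsilon M^2)$ and $\lambda_k=2\varepsilon mBq^k/R$ satisfies*

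$$\|z^k-z^*\|\le Bq^k,\qquad \|Dc^k-\delta\|\le(M+2\varepsilon m)Bq^k.$$

*(c) For every $0<\theta<\theta_*$, there is an instance with $G\in\mathcal G$, $\delta=0$ and margin $\theta$ such that, for all small $\lambda>0$, $\mathcal L_\lambda$ has a local minimum with $\|z-z^*\|\ge1$.*

Part (b) assumes no PL inequality, and its limit is the true signal and attack, with no regularization bias. Part (c) shows that a smaller margin can fail even on an input that was never attacked.

## 5 The Threshold for the GAN Inversion Problem

With no dictionary, the loss is $f(z)=\frac12\|G(z)-G(z^*)\|^2$.

**Theorem 3.**

*(a) If $\tau<1$, every $G\in\mathcal G$ satisfies*

$$\langle\nabla f(z),z-z^*\rangle\ge\gamma m^2\|z-z^*\|^2\quad\text{for all }z,z^*. \tag{5}$$

*Gradient descent with step size $\gamma m^2/M^4$ multiplies $\|z-z^*\|^2$ by at most $1-\gamma^2m^4/M^4$ per step.*

*(b) If $\tau=1$, some $G\in\mathcal G$ has a target for which no global error bound holds.*

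*(c) If $\tau>1$, then for each $d$ there is $G\in\mathcal G$ of width $2d$ with the following property. For every $z^*$ with no zero coordinate, $f$ has exactly $2^d$ local minima. Gradient descent with a small step size and a standard Gaussian initialization converges to $z^*$ with probability $2^{-d}$.*

*(d) If $\tau>1$, it is coNP-hard to decide whether a rational piecewise linear $G\in\mathcal G$ satisfies a global error bound for all targets.*

The recursion (2) has a closed form in two natural cases.

**Corollary 4 (Total distortion).** *Let $K_*=3+2\sqrt2$. The largest bending index among classes of total distortion $K$ is*

$$\frac{K-1}{K+1}\quad\text{if }K\le1+\sqrt2,\qquad\qquad \frac K{K_*}\quad\text{if }K\ge1+\sqrt2.$$

*It is attained with $L=2$ and $\kappa_2=1$. Thus (5) holds at every depth when $K<K_*$. For every $K>K_*$, parts (c) and (d) of Theorem 3 apply to a two-layer class.*

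**Corollary 5 (Orthonormal weights).** *Consider $G(z)=\sigma(W_L\cdots\sigma(W_1z))$, where $\sigma(x)=\max(x,\alpha x)$, $0<\alpha<1$, and each $W_\ell$ has orthonormal columns. If*

$$(1+\alpha^{\lfloor L/2\rfloor})(1+\alpha^{\lceil L/2\rceil})>2, \tag{6}$$

*then (5) holds with $\gamma>0$. If the left side is less than $2$, some such network from $\mathbb R^2$ to $\mathbb R^3$ has a spurious local minimum. This remains true for a suitable smooth $\sigma$ with slopes in $[\alpha,1]$.*

### 5.1 Comparison to Existing Approaches

The results of [3–5] allow ReLU but restrict how the rows of the weights are distributed. Theorem 3 needs a positive slope but allows any rows. For square networks, any finite distortion gives a PL inequality [9]. Corollary 4 shows that when the output dimension may exceed the latent dimension, the admissible distortion drops to $3+2\sqrt2\approx5.83$.

This constant depends on the activations acting coordinatewise. A positive definite matrix with spectrum in $[\alpha,1]$ can turn a vector by $\arcsin\beta$. Adding these angles over many orthonormal layers, for both the chord and the tangent, certifies only $K<e^{\pi/2}\approx4.81$ in the limit. Lemma 6 gains by using the fact that the two matrices commute.

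Theorem 3(d) differs from hardness results for inversion itself [6, 17]. Our hard instances are easy to invert layer by layer, and the difficulty lies in certifying their landscape.

## 6 Examples

The following values are computed from (2).

**One layer.** Here $\gamma=2\alpha/(1+\alpha^2)>0$ for every full-rank $W_1$. This covers the orthogonal, Hadamard and Vandermonde inversion examples of [2], and shows that they do not depend on orthogonality. For $\alpha=0.2$, the coherence threshold for RED is about $0.62$.

**Linear readout.** For $G(z)=W_2\sigma(W_1z)$, we have $\tau=\kappa_2\beta$. The critical condition number is $(1+\alpha)/(1-\alpha)$, which is $1.5$ for $\alpha=0.2$.

**Orthonormal layers.** Condition (6) gives these critical slopes.

| Depth $L$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| Critical slope | 0 | 0.414 | 0.544 | 0.644 | 0.802 | 0.896 |

## 7 Conclusion

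We determined how much layerwise conditioning forces a benign landscape in GAN inversion and in RED. The thresholds are worst-case over $\mathcal G$, so a particular network beyond them may still be benign. An explanation for such a network must use more than its slope and condition number bounds, and no efficient exact test covers all such networks unless P = NP. We have not treated slope zero, or the boundary cases $\chi^2=\gamma$ and $\theta=\theta_*$. The construction for Theorem 1(b) uses neuron-dependent activations, and the coherence threshold may be larger when only leaky ReLU is allowed.

---

# Supplementary Material

## A Proofs for Theoretical Results

### A.1 Comparing Tangents and Chords

We will use the equivalence

$$\|u-v\|\le t\|u+v\|\iff 2\langle u,v\rangle\ge\frac{1-t^2}{1+t^2}\big(\|u\|^2+\|v\|^2\big). \tag{7}$$

**Lemma 6 (Two commuting matrices).** *Let $t\ge0$ and $t'=T_\alpha(t)<1$. Let $A,B$ be diagonal with diagonal entries in $[\alpha,1]$. If $\|u-v\|\le t\|u+v\|$, then $\|Au-Bv\|\le t'\|Au+Bv\|$.*

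*Proof.* By continuity we may assume $t>0$. Put $C=\frac{1-t^2}{1+t^2}$ and $S=\frac{2t}{1+t^2}$, and define $C',S'$ from $t'$ in the same way. All four are positive. Let $\xi=\alpha S'/S$. We claim that for all $a,b\in[\alpha,1]$ and $x,y\in\mathbb R$,

$$2abxy-C'(a^2x^2+b^2y^2)\ \ge\ \xi\big(2xy-C(x^2+y^2)\big). \tag{8}$$

Summing (8) over coordinates and using (7) proves the lemma.

The claim says that

$$\begin{pmatrix}\xi C-C'a^2&ab-\xi\\ ab-\xi&\xi C-C'b^2\end{pmatrix}$$

is positive semidefinite. Since $t'\ge t/\alpha$, we have $S'/C'=2t'/(1-t'^2)\ge S/(\alpha C)$. Hence $\xi C\ge C'$, and the diagonal entries are nonnegative.

Using $C^2+S^2=C'^2+S'^2=1$, the determinant equals $\xi ab\,(2-E)$, where

$$E=CC'\Big(\frac ab+\frac ba\Big)+SS'\Big(\frac{ab}\alpha+\frac\alpha{ab}\Big).$$

The function $E$ is convex in $(\log a,\log b)$, so it suffices to check $E\le2$ for $a,b\in\{\alpha,1\}$. With $h=\alpha+1/\alpha$, these conditions are

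$$\frac{2(1-CC')}{SS'}\ge h,\qquad \frac{2(1-SS')}{CC'}\ge h.$$

The first quotient equals $t/t'+t'/t$. It is at least $h$ because $t'/t\ge1/\alpha$.

For the second, put $\hat t=\frac{1-t}{1+t}$ and $\hat t'=\frac{1-t'}{1+t'}$. This substitution exchanges $C$ with $S$ and $C'$ with $S'$, so the quotient equals $\hat t/\hat t'+\hat t'/\hat t$. The inequality $t'\ge\frac{t+\beta}{1+\beta t}$ is equivalent to $\hat t'\le\alpha\hat t$, which gives the second condition. ∎

**Lemma 7.** *Let $\tau<1$ and $G\in\mathcal G$. Put $\Delta=z^*-z$, $u=G(z^*)-G(z)$ and $v=J\Delta$, where $J$ is a limit of derivatives of $G$. Then $\|u\|$ and $\|v\|$ lie in $[m\|\Delta\|,M\|\Delta\|]$, and*

$$2\langle u,v\rangle\ge\gamma(\|u\|^2+\|v\|^2).$$

*In the setting of Section 4.1, also $\|Qv\|\le\chi\|v\|$.*

*Proof.* Let $\mathcal T$ be the compact set of vectors $A_LW_L\cdots A_1W_1\Delta$, where $A_\ell$ is diagonal with diagonal entries in $[\alpha_\ell,1]$. Taking difference quotients layer by layer shows that $(G(y+h\Delta)-G(y))/h\in\mathcal T$ for all $y$ and all $h>0$. The vector $u$ is such a quotient and $v$ is a limit of them. So $u,v\in\mathcal T$, which gives the norm bounds. The coherence bound also passes to the limit.

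The products representing $u$ and $v$ begin with the same vector $W_1\Delta$, for which (7) holds with $t=0$. Multiplying both vectors by $W_\ell$ replaces $t$ by $\kappa_\ell t$. By Lemma 6, the two diagonal factors replace $t$ by $T_{\alpha_\ell}(t)$. The lemma applies because these values are nondecreasing and end at $\tau<1$. Hence (7) holds for $u,v$ with $t=\tau$. ∎

In particular, $\|J\|\le M$ throughout $\partial G(z)$. The other inequalities that we derive for $J$ are affine in $J$, so they too extend to all of $\partial G(z)$.

### A.2 Extremal Generators

A *similarity* is a positive multiple of an orthogonal matrix. Applying one to the output only rescales the inversion loss.

**Lemma 8.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with finitely many pieces, slopes $\pm1$, and $\varphi(0)=0$. Put $V_t(z)=(z,t\varphi(z))$. Some bias-free $G\in\mathcal G$ of width two equals $V_\tau$ up to a similarity. Its weights and this similarity do not depend on $\varphi$.*

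*Proof.* Start from the linear map $V_0$ and follow (2). Similarities between steps are absorbed into the weights, which leaves condition numbers unchanged. There are three kinds of step.

*Weight.* The matrix $\operatorname{diag}(1,\kappa)$ sends $V_t$ to $V_{\kappa t}$.

*Stretch.* If $T_\alpha(t)=t/\alpha$, use the activation $(x,y)\mapsto(\alpha x,y)$. It sends $V_t$ to $\alpha V_{t/\alpha}$.

*Fold.* Otherwise $t<1$. Apply the similarity $H(x,y)=(x+y,y-x)$. Both coordinates of $HV_t$ are then monotone bijections of $\mathbb R$, so we can prescribe the slopes of the activations as functions of $z$. Let the activations vanish at zero, with slopes $(1,\alpha)$ where $\varphi'=1$ and slopes $(\alpha,1)$ where $\varphi'=-1$. The derivative of the output on these two sets is

$$\big(1+t,\,-\alpha(1-t)\big)\quad\text{and}\quad\big(\alpha(1-t),\,-(1+t)\big).$$

So the output is $\rho HV_{t'}$, where $\rho(1+t')=1+t$ and $\rho(1-t')=\alpha(1-t)$. Solving gives $t'=(t+\beta)/(1+\beta t)$. ∎

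For $\varphi(z)=|z|$, both activations in a fold are the leaky ReLU. In that case the network is rational whenever the $\alpha_\ell$ and $\kappa_\ell$ are.

### A.3 Proof of Theorem 1

**(a)** Take $\Delta,u,v$ as in Lemma 7. Put $e=D(c^*-c)$ and $g=Q(u+v)/2$. Then $r=u+e$ and $\|g\|^2\le\chi^2(\|u\|^2+\|v\|^2)/2$. Therefore

$$
\begin{aligned}
\langle\nabla f(w),w-w^*\rangle&=\langle u+e,v+e\rangle=\langle u,v\rangle-\|g\|^2+\|e+g\|^2\\
&\ge(\gamma-\chi^2)m^2\|\Delta\|^2+\|e+g\|^2.
\end{aligned}
$$

Since $\|g\|\le M\|\Delta\|$ and $s\|c-c^*\|\le\|e\|$, we also have

$$\|w-w^*\|^2\le\Big(1+\frac{2M^2}{s^2}\Big)\|\Delta\|^2+\frac2{s^2}\|e+g\|^2.$$

These two bounds give (3), because $\mu\le s^2/2$.

Finally, $\|\nabla f(w)\|\le\sqrt\Lambda\,\|r\|\le\Lambda\|w-w^*\|$. Expanding $\|w-\eta\nabla f(w)-w^*\|^2$ gives the rate.

**(b)** We build a curve whose chords all make nearly the same angle with one axis. For $N\ge3$ and $1\le i\le N$, put $h_i=(3N)^{-i}$. Let $\varphi_i$ vanish at zero, with slope $-1$ on $[-h_i,h_i]$ and slope $1$ elsewhere. Put $\omega=N^{-1/2}(\varphi_1,\dots,\varphi_N)$.

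The average slope of $\varphi_i$ on an interval $I$ is $1-2\pi_i$, where $\pi_i=|I\cap[-h_i,h_i]|/|I|$. If $\pi_i>1/N$, then $I$ meets $[-h_i,h_i]$ and $|I|<2Nh_i$. It follows that $\pi_j=1$ for all $j<i$. So all but at most one index satisfy $\pi_i=1$ or $\pi_i\le1/N$, and

$$\|\omega(z)-\omega(z')\|^2\ge\varsigma_N|z-z'|^2,\qquad \varsigma_N=(1-1/N)(1-2/N)^2\to1. \tag{9}$$

Run the $N$ networks of Lemma 8 in parallel on the same input, and append a zero output coordinate. This generator belongs to $\mathcal G$. Up to scaling and an isometric embedding, it is

$$G(z)=(z,\tau\omega(z),0).$$

Take the single atom $D=(a,0,\sqrt{1-a^2})$. By (9), $\chi^2\le a^2/(1+\tau^2\varsigma_N)<1$. If $\tau>1$, set $a=0$. Otherwise choose

$$1-\tau^2<a^2<\min\{1,\chi_0^2(1+\tau^2)\},$$

which is possible because $\tau>0$ and $\chi_0^2>\gamma$. In both cases $a^2+\tau^2>1$, and $\chi\le\chi_0$ for large $N$.

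For $w^*=(1,0)$,

$$F(z):=\min_cf(z,c)=\tfrac12(1-a^2)(z-1)^2+\tfrac12\tau^2\|\omega(z)-\omega(1)\|^2.$$

Its derivative at zero is

$$F'(0)=-(1-a^2)+\frac{\tau^2}N\sum_i(1-2h_i),$$

which is positive for large $N$. By (9), $F$ is coercive and is positive on $(-\infty,0]$. Its minimum over that half-line is therefore attained at some $\bar z<0$. Together with its optimal coefficient, $\bar z$ is a spurious local minimum of $f$. ∎

### A.4 Proof of Theorem 2

Let $c$ minimize $\mathcal L_\lambda(z,\cdot)$. With $\Delta,u,v$ as in Lemma 7, the residual is $r=\delta+u-Dc$. The optimality condition $D^Tr\in\lambda\,\partial\|c\|_{1,2}$ gives

$$\langle r,Dc\rangle=\lambda\|c\|_{1,2},\qquad \langle r,y\rangle\le\lambda\|y\|_D\ \text{ for all }y.$$

Taking $y=r$ shows that $\|r\|\le\lambda R$. By (4),

$$
\begin{aligned}
\langle r,u\rangle&=\|r\|^2+\langle r,Dc\rangle-\langle r,\delta\rangle\\
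&\ge\|r\|^2+\lambda\|\delta+u-r\|_D-\lambda\|\delta\|_D\\
&\ge\|r\|^2-\lambda R\|r\|+\lambda R\theta\|u\|\ \ge\ \lambda R\big(\theta\|u\|-\lambda R/4\big).
\end{aligned}
$$

Suppose that $\lambda R\le4\varepsilon\|u\|$, where $0<\varepsilon<\theta-\theta_*$. Then $\langle r,u\rangle\ge\lambda R(\theta-\varepsilon)\|u\|$. Hence $\|r\|\ge\lambda R(\theta-\varepsilon)$, and the angle between $r$ and $u$ is at most $\arccos(\theta-\varepsilon)$.

By Lemma 7, the angle between $u$ and $v$ is at most $\arccos\gamma$. The two bounds sum to less than $\pi/2$, since $\theta-\varepsilon>\theta_*=\sqrt{1-\gamma^2}$. The triangle inequality for angles now gives

$$\lambda R\le4\varepsilon\|u\|\quad\Longrightarrow\quad\langle J^Tr,\Delta\rangle\ge p\,m\,\lambda R\,\|\Delta\|>0. \tag{10}$$

**(a)** At a stationary point, (10) forces $\|u\|<\lambda R/(4\varepsilon)$. Let $\varepsilon\uparrow\theta-\theta_*$.

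**(b)** Put $B_k=Bq^k$ and $\Delta_k=z^*-z^k$, and assume inductively that $\|\Delta_k\|\le B_k$. Note that $\eta\lambda_kR=pmB_k/(4M^2)$, so the step has length at most $pmB_k/(4M)\le B_k/4$.

If $\|\Delta_k\|\le B_k/2$, then $\|\Delta_{k+1}\|\le3B_k/4\le qB_k$. Otherwise $\lambda_kR=2\varepsilon mB_k\le4\varepsilon\|u\|$, and (10) gives

$$\|\Delta_{k+1}\|^2\le B_k^2\Big(1-\frac{p^2m^2}{4M^2}+\frac{p^2m^2}{16M^2}\Big)=B_{k+1}^2.$$

The bound on the attack follows from $Dc^k-\delta=u-r$.

**(c)** By Lemma 8, and after transforming the dictionary by the same similarity, we may take $G(z)=(z,\tau|z|)$. Let $z^*=1$, $x'=(1,\tau)$ and $\nu=(\tau,1)/\sqrt{1+\tau^2}$. Then

$$\langle\nu,G(z)\rangle=0\ \text{ for }z\le0,\qquad \langle\nu,x'\rangle=\theta_*\|x'\|.$$

Choose $\theta'\in(\theta,\theta_*)$ and an origin-symmetric convex polygon $\Pi$ lying between the centered discs of radii $\theta$ and $\theta'$. The norm

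$$\mathcal N(y)=\max\Big\{|\langle\nu,y\rangle|,\ \max_{g\in\Pi}\langle g,y\rangle\Big\}$$

has a polygonal unit ball. Take its vertices as the atoms, in blocks of size one. Then $\|\cdot\|_D=\mathcal N$ and $R=1$, and (4) holds with $\delta=0$.

For $u=x'-G(z)$ and any $c$,

$$\mathcal L_\lambda(z,c)\ge\tfrac12\|u-Dc\|^2+\lambda\langle\nu,Dc\rangle\ge\lambda\langle\nu,u\rangle-\lambda^2/2.$$

For $z<0$, the right side does not depend on $z$. Since $\theta_*>\theta'$, we have $\mathcal N(y)=\langle\nu,y\rangle$ for $y$ near $x'$. So when $z<0$ and both $|z|$ and $\lambda$ are small, a minimum-norm solution of $Dc=u-\lambda\nu$ attains equality. Each such point is a local minimum with $|z-z^*|>1$. ∎

### A.5 Proof of Theorem 3

**(a)** Lemma 7 gives $\langle\nabla f,z-z^*\rangle=\langle u,v\rangle\ge\gamma m^2\|\Delta\|^2$ and $\|\nabla f\|\le M^2\|\Delta\|$. Expanding the square gives the rate.

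**(b), (c)** Take $G(z)=(z,\tau|z|)$ and $z^*>0$; the case $z^*<0$ is symmetric. Then

$$f'(z)=(1+\tau^2)\cdot\begin{cases}z-z^*,&z>0,\\ z-\gamma z^*,&z<0.\end{cases} \tag{11}$$

If $\tau=1$, then $\gamma=0$ and $f'(z)\to0$ as $z\uparrow0$. This proves (b).

If $\tau>1$, then $\gamma<0$, and the local minima are exactly $z^*$ and $\gamma z^*$. A gradient step with $\eta(1+\tau^2)\le1$ moves $z$ toward the minimum on its own half-line without crossing zero. Applying this generator to each of $d$ latent coordinates gives a separable loss with one local minimum in each open orthant. Gradient descent preserves the orthant, which proves (c).

**(d)** We reduce from the NP-complete problem PARTITION: given a nonzero $a\in\mathbb Z^n$, is there $\epsilon\in\{\pm1\}^n$ with $\langle a,\epsilon\rangle=0$? Padding with zeros, we may assume that $n\ge4$ is a perfect square.

*Construction.* List the weight and activation steps of (2) in order, and consider the first one that takes the index above $1$. A fold preserves $[0,1]$, so this step has the form $t\mapsto kt$, with $k=\kappa_\ell$ or $k=1/\alpha_\ell$, and $1/k<t\le1$. As the earlier parameters move to $1$, the incoming index varies continuously to $0$. We can therefore replace them by tighter rational bounds for which $t$ is rational and $1/k<t<1$. These choices depend only on $\mathcal G$.

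Put $\zeta=1/(n\|a\|^2)$. Choose a rational $k_0\in(1/t,k]$ such that $\vartheta=t^2(k_0^2-1)$ satisfies

$$\vartheta(1-\zeta)<1-t^2<\vartheta. \tag{12}$$

It suffices to take $k_0-1/t$ to be a small fixed rational multiple of $\zeta$.

Let $Y$ be a rational basis matrix for $a^\perp$, and put $y=Yz$. Apply the steps of Lemma 8 that precede the crossing to each $y_i$, with $\varphi=|\cdot|$. Up to a rational similarity, this produces $(y,t|y|)$, where $|y|$ is taken coordinatewise.

At the crossing step, stretch the direction $(0,\mathbf 1)/\sqrt n$ by the factor $k_0$. A weight step can do this directly. For an activation step, first send this rational unit vector to a coordinate axis by a Householder reflection. Then use slope $1$ on that coordinate and slope $1/k_0$ on the others. Let all remaining steps be identities.

The network lies in $\mathcal G$ and is computable in polynomial time. Its loss is a positive multiple of

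$$\|y-y^*\|^2+t^2\big\||y|-|y^*|\big\|^2+\frac\vartheta n\big(\|y\|_1-\|y^*\|_1\big)^2,\qquad y,y^*\in a^\perp. \tag{13}$$

*If a partition $\epsilon$ exists,* take $y^*=\epsilon$. On the open orthant containing $-\epsilon$, (13) equals the strictly convex quadratic

$$\|y-\epsilon\|^2+t^2\|y+\epsilon\|^2+\frac\vartheta n\langle\epsilon,y+\epsilon\rangle^2.$$

Its minimizer is $y=-\frac{t^2+\vartheta-1}{t^2+\vartheta+1}\,\epsilon$. By (12), this point lies in that orthant, and it also lies in $a^\perp$. It is a spurious local minimum, so the error bound fails.

*If no partition exists,* every sign vector satisfies $|\langle a,\epsilon\rangle|\ge1$. Its projection onto $a^\perp$ then has squared norm at most $n(1-\zeta)$. Hence $\|h\|_1^2\le n(1-\zeta)\|h\|^2$ for all $h\in a^\perp$.

Take $h=y-y^*$. Both $|y|-|y^*|$ and any generalized derivative of $|y|$ in the direction $h$ are bounded coordinatewise in absolute value by $|h|$. So every generalized derivative of half of (13) in the direction $h$ is at least

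$$\|h\|^2-t^2\|h\|^2-\frac\vartheta n\|h\|_1^2\ge\big(1-t^2-\vartheta(1-\zeta)\big)\|h\|^2.$$

The constant is positive by (12). Since $Y$ has full column rank, a global error bound holds for all targets. ∎

### A.6 Proofs of the Corollaries

**Corollary 4.** Define

$$\Psi(t)=\begin{cases}\dfrac{1+t}{1-t},&0\le t\le\sqrt2-1,\\[2mm] K_*t,&t\ge\sqrt2-1.\end{cases}$$

This function is continuous and increasing, and $\Psi(0)=1$. Its logarithmic derivative is at most $1/t$ on $(0,\infty)$ and at most $2/(1-t^2)$ on $[0,1)$, because these two functions cross at $\sqrt2-1$.

Each step of (2) multiplies either $t$ or $\frac{1+t}{1-t}$ by its parameter $\kappa_\ell$ or $1/\alpha_\ell$. The second case occurs only within $[0,1)$. So each step multiplies $\Psi$ by at most its parameter, and $\Psi(\tau)\le K$. This is the stated bound.

For equality, take $L=2$, $\kappa_2=1$, $1/\alpha_1=\min\{K,1+\sqrt2\}$ and $\alpha_1\alpha_2=1/K$. Then $\tau\ge\tau_1/\alpha_2=\Psi^{-1}(K)$. ∎

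**Corollary 5.** Take all $\kappa_\ell=1$ and $\alpha_\ell=\alpha$. The ratio $\frac{t+\beta}{t(1+\beta t)}$ decreases in $t$, while the iterates of (2) are nondecreasing. So the recursion first folds and then stretches. Both maps are increasing, so no other choice of steps gives a larger value. Thus

$$\tau=\max_{0\le j\le L}\ \alpha^{-(L-j)}\,\frac{1-\alpha^j}{1+\alpha^j}.$$

The $j$th term is below, equal to, or above $1$ according as $(1+\alpha^j)(1+\alpha^{L-j})$ is above, equal to, or below $2$. This product is smallest at $j=\lfloor L/2\rfloor$. Theorem 3(a) now gives the first assertion.

Suppose instead that $\tau>1$. Take the network of Lemma 8 with $\varphi=|\cdot|$. By positive homogeneity, its weights can be normalized to have orthonormal columns. Its folds already use $\sigma$.

For $z\in[-2,2]$, each stretch can also be implemented by $\sigma$, after adding a bias $(-b,b)$ with $b$ large. The resulting translation is cancelled by the next bias, or is harmless at the output. By (11), the loss $f$ with target $z^*=1$ has a strict local minimum of positive value at $z=\gamma\in(-1,0)$.

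To remove the biases $b_\ell$, add one coordinate to every layer and use the weights

$$\widetilde W_\ell=\exp\left[\frac1N\begin{pmatrix}0&b_\ell\\-b_\ell^T&0\end{pmatrix}\right]\begin{pmatrix}W_\ell&0\\0&1\end{pmatrix}.$$

These have orthonormal columns. Uniformly for bounded $(y,\zeta)$,

$$\widetilde W_\ell\,(y,N+\zeta)=(W_\ell y+b_\ell,\ N+\zeta)+O(1/N).$$

For large $N$ the last coordinate is positive, so $\sigma$ fixes it. The loss of the bias-free network at $(z,N+\zeta)$, with target $(1,N)$, therefore converges locally uniformly to $f(z)+\zeta^2/2$.

Take a small closed disc centered at $(\gamma,0)$. The limit function is positive on the disc, and its minimum on the boundary exceeds its value at the center. Both properties persist for large $N$, and they give a spurious local minimum inside the disc.

With $N$ fixed, both properties also persist when $\sigma$ is replaced by

$$\alpha x+(1-\alpha)\,\varepsilon\log(1+e^{x/\varepsilon})$$

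for small $\varepsilon>0$. This function is smooth, has slopes in $[\alpha,1]$, and converges uniformly to $\sigma$ as $\varepsilon\to0$. ∎
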